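# Is Stronger Dependence More Informative in Partial Correlation Network Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial correlation network model of Brownlees, Guðmundsson and Lugosi, a parameter $\phi$ sets how strongly a hidden graph on $n$ vertices acts on Gaussian observations. We ask whether a larger $\phi$ always makes the data more informative. It does, at a price of exactly $n-1$ observations: $N$ observations with stronger dependence can be converted into $T$ observations with weaker dependence, for all weighted graphs at once, if and only if $N\ge T+n-1$. A price of order $n$ is needed even for community detection in a three-block model. With one observation the ordering can reverse completely. In a symmetric two-block model, community detection goes from impossible to consistent, back to impossible and then to consistent again as $\phi$ grows.

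**Keywords:** Partial Correlation Networks, Comparison of Experiments, Community Detection, Wishart Distribution

**JEL:** C38, C44, C55

## 1 Introduction

The network behind a large panel is rarely observed, and its communities must be inferred from the dependence it creates. Brownlees, Guðmundsson, and Lugosi (2016) model this with Gaussian observations whose concentration matrix is proportional to $I+\phi L$, where $L$ is the normalised Laplacian of a stochastic block model. They prove that their Blockbuster algorithm is consistent when the sample size $T$ is much larger than the dimension $n$. Their simulations compare $\phi=5$ with $\phi=50$, and they report better results at the larger value.

We ask whether this is a general law. There is reason to expect so. The graph has no effect at $\phi=0$, and we show that any two graphs become easier to distinguish as $\phi$ increases.

Our main result gives the exact answer in the sense of Blackwell (1953). Stronger dependence is at least as good for every decision problem on weighted graphs if and only if it comes with at least $n-1$ additional observations. This number depends neither on $T$ nor on the two values of $\phi$.

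We then show that the price matters for community detection itself. For any two values of $\phi$ and any factor $R$, there is a block model in which the best procedure does better with $\gamma n$ weakly dependent observations than with $R\gamma n$ strongly dependent ones, for some $\gamma>0$. In a second model, with one observation, raising $\phi$ takes the best attainable fraction of correct labels from one down to one half.

The closest precedent is Hansen and Torgersen (1974). They compare linear models with unknown variance and also find an additive price in observations. Goel and DeGroot (1979) order experiments on a scalar scale parameter, and Axelrod, Garg, Han, Sharan, and Valiant (2022) study the approximate enlargement of Gaussian samples with unknown covariance. Community detection from signals on a hidden graph is studied by Wai, Segarra, Ozdaglar, Scaglione, and Jadbabaie (2018), Schaub, Segarra, and Tsitsiklis (2019) and Ye (2020). In Ising models, strong couplings are known to obstruct graph selection (Santhanam and Wainwright, 2012). There the cause is that some pairs of graphs become harder to distinguish, which cannot happen here. To our knowledge, neither the exact price nor the reversals below have appeared before.

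Section 2 determines the price, Section 3 treats community detection and Section 4 concludes. Appendix A contains the proofs and Appendix B the auxiliary results.

## 2 Methodology

### 2.1 Comparing Partial Correlation Network Models

A weighted graph on $n$ vertices is a symmetric matrix $A$ with non-negative entries. Loops are allowed, as in the population adjacency matrix of a block model. Let $D$ be the diagonal matrix of degrees $d_i=\sum_jA_{ij}$, and put $M=D^{-1/2}AD^{-1/2}$ and $L=I-M$. An isolated vertex is given a zero row in $M$. We always have $0\preceq L\preceq 2I$.

The experiment $\mathcal E(\phi,T)$ consists of $T$ independent observations from
$$\mathcal N\big(0,\sigma^2(I+\phi L)^{-1}\big).$$
The graph is the unknown parameter. We treat $\phi$ and $\sigma$ as known and set $\sigma=1$. Throughout, $0<\phi_0<\phi_1$ and $s=\phi_0/\phi_1$.

**Definition 1.** *$\mathcal E(\phi_1,N)$ dominates $\mathcal E(\phi_0,T)$ on a class of graphs if a single Markov kernel maps the law of the first sample to the law of the second, for every graph in the class.*

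Under domination, every procedure for the second experiment can be reproduced exactly from the first.

For community detection, the graph and its labels $z=(z_1,\dots,z_n)$ are drawn from a known joint law. The hit ratio of an estimate is its fraction of correct labels, maximised over permutations of the community names. We write $\mathrm{Hit}_n(\phi,T)$ for the largest expected hit ratio of any procedure.

### 2.2 The Weakening Algorithm

Put $H=\phi_0L$. An observation at $\phi_1$, multiplied by $s^{-1/2}$, has concentration matrix $sI+H$. An observation at $\phi_0$ has concentration matrix $I+H$. The task is therefore to add $(1-s)I$ to an unknown concentration matrix. A regression does this at a cost of $n$ observations.

> **Algorithm 1** The Weakening Algorithm
>
> INPUT: A $(T+n)\times n$ matrix $\mathbf Y$ of observations at $\phi_1$.
>
> PROCEDURE:
> 1. Set $X=s^{-1/2}\mathbf Y$.
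> 2. Form $\tilde X$ by adding independent $\mathcal N(0,(1-s)^{-1})$ noise to each entry of $X$.
> 3. From $\tilde X$ alone, compute a $(T+n)\times T$ matrix $Q$ with $Q'Q=I$ and $Q'\tilde X=0$.
>
> OUTPUT: The $T$ rows of $Q'X$.

Given $\tilde X$, the matrix $X$ has mean $(1-s)\tilde X(I+H)^{-1}$ and independent Gaussian rows with covariance $(I+H)^{-1}$. Multiplication by $Q'$ removes the mean, so the output is an exact sample at $\phi_0$.

### 2.3 Theory

Algorithm 1 turns out to use exactly one observation more than necessary.

**Theorem 1 (Exact Price).** *Let $n\ge2$, $T\ge1$ and $0<\phi_0<\phi_1$. Then $\mathcal E(\phi_1,N)$ dominates $\mathcal E(\phi_0,T)$ on the weighted graphs with $n$ vertices if and only if*
$$N\ge T+n-1.$$

**Corollary 1.** *For every joint law of the labels and the graph,*
$$\mathrm{Hit}_n(\phi_1,T+n-1)\ge\mathrm{Hit}_n(\phi_0,T).$$

In particular, when $T\gg n$, stronger dependence is better up to a vanishing fraction of the sample.

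Both halves of the theorem rest on the function
$$\psi(H)=\det(I+H)^{T/2}\det(I+H/s)^{-N/2}.\tag{1}$$

**Lemma 1.** *Let $p,T\ge1$, $s\in(0,1)$ and $N=T+p-1$. There is a random $p\times p$ matrix $\Delta\succeq0$ with $\mathbb Ee^{-\operatorname{tr}(H\Delta)/2}=\psi(H)$ for all $H\succeq0$. For fixed $p$ and $T$,*
$$\mathbb P(\det\Delta>0)=O\big((1-s)^p\big)\quad\text{as }s\to1.$$

**Lemma 2.** *In the setting of Lemma 1, a single Markov kernel maps $N$ independent draws from $\mathcal N(0,(sI+H)^{-1})$ to $T$ independent draws from $\mathcal N(0,(I+H)^{-1})$, for every symmetric $p\times p$ matrix $H\succ-sI$.*

Lemma 1 adapts the zonal expansion that Letac and Massam (2018) use for the non-central Wishart law. Lemma 2 is the classical convolution argument for exponential families (Ehm and Müller, 1983; Torgersen, 1991). With $p=n$ they give sufficiency.

Necessity needs a different argument. The Laplacian of a graph without isolated vertices is singular, so the exponential family is curved, and a kernel need not come from a convolution. We apply Lemma 1 on every hyperplane to show that a kernel with $N=T+n-2$ would be a convolution outside a rare event. A determinant identity then gives a contradiction.

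### 2.4 Discussion

The price cannot be detected by comparing graphs two at a time.

**Proposition 1.** *On any class consisting of two graphs, $\mathcal E(\phi_1,T)$ dominates $\mathcal E(\phi_0,T)$.*

Hence every $f$-divergence between the laws of two graphs is non-decreasing in $\phi$.

The lower bound in Theorem 1 uses weighted graphs and exact simulation. The next section shows that its order is correct for simple graphs and the hit ratio alone.

## 3 Community Detection

### 3.1 Samples Proportional to the Dimension

Let the labels be independent with probabilities $\pi=(2/5,2/5,1/5)$. Given the labels, join each pair $i<j$ independently with probability $B_{z_iz_j}$. A constant guess has limiting hit ratio $2/5$.

**Theorem 2 (Linear Price).** *For every $0<\phi_0<\phi_1$ there are a positive definite matrix $B\in(0,1)^{3\times3}$ and constants $c,C,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$,*
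$$\liminf_{n\to\infty}\mathrm{Hit}_n(\phi_0,\lfloor\gamma n\rfloor)\ge\tfrac25+c\gamma^{1/2},\qquad \limsup_{n\to\infty}\mathrm{Hit}_n(\phi_1,\lfloor\gamma n\rfloor)\le\tfrac25+C\gamma^{3/4}.$$

For any $R$ we have $C(R\gamma)^{3/4}<c\gamma^{1/2}$ once $\gamma$ is small. Thus $T+n-1$ in Corollary 1 cannot be replaced by $RT+o(n)$, whatever the constant $R$. This holds in particular for $\phi_0=5$ and $\phi_1=50$.

The reason is that, for small $\gamma$, the leading information lies in the row sums of the covariance matrix. We choose $B$ so that the two large communities have the same limiting row sum at $\phi_1$ but not at $\phi_0$.

### 3.2 A Single Observation

The gains in Theorem 2 are small. With one observation the reversal can be total. Write $a\ll b$ for $a/b\to0$. Let the labels be independent and uniform on $\{+1,-1\}$. Join distinct vertices independently, with probability $2d/n$ within communities and $4h/n^2$ between them, where
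$$\log n\ll d\ll\sqrt n,\qquad 1\ll h\ll d.\tag{2}$$
The degrees are close to $d$, and about $h$ edges, called bridges, connect the communities. Unlike in Brownlees et al. (2016), the two edge probabilities have different orders and $\phi$ varies with $n$.

**Theorem 3 (Three Transitions).** *Under (2), $\mathrm{Hit}_n(\phi,1)$ has the following limits.*

| Range of $\phi$ | Limit |
|---|---|
| (i) $\phi\ll n$ | $1/2$ |
| (ii) $n\ll\phi\ll nd^2/h$ | $1$ |
| (iii) $nd^2/h\ll\phi\ll nd^2$ | $1/2$ |
| (iv) $\phi\gg nd^2$ | $1$ |

The mechanism comes from the degree normalisation of the Laplacian. Let $Y$ be the observation multiplied by $\sqrt{1+\phi}$. Let $\Pi$ be the orthogonal projection onto the vectors of the form $(\sqrt{d_i}\,m_{z_i})_i$. Write
$$Y_i=\sqrt{d_i}\,m_{z_i}+e_i,\qquad e=(I-\Pi)Y,\qquad \delta=m_--m_+,\tag{3}$$
and put $\alpha^2=(1+\phi)/(nd)$ and $\tau^{-2}=\alpha^{-2}+h$.

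**Lemma 3.** *There is an event $\Omega$, determined by $(z,A)$ and of probability tending to one, on which the following holds uniformly. Given $(z,A)$, we have $\operatorname{Cov}(e)\preceq(1+o(1))I$, and the centred Gaussian vector $(m_+/\alpha,\delta/\tau)$ has covariance between $cI$ and $CI$ for absolute constants $c,C>0$.*

**Lemma 4.** *The graph can be coupled with independent Poisson$(d)$ variables $\tilde d_1,\dots,\tilde d_n$, independent of $z$, so that $\mathbb E\big[\mathbf 1_\Omega\sum_i(d_i-\tilde d_i)^2\big]=O(n)$.*

In (3), the communities differ by about $\sqrt d\,\tau$, which saturates at $\sqrt{d/h}$. The random degrees add noise of size $\alpha$, which keeps growing with $\phi$ and hides this difference in range (iii). But degrees are integers, so this noise lies on a grid with spacing about $\alpha/\sqrt d$. In range (iv) the grid becomes visible and the noise can be removed.

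## 4 Conclusion

Stronger network dependence is uniformly more informative exactly when it comes with $n-1$ more observations. Without them, it can lower the best attainable hit ratio, even from one to chance. These results concern optimal procedures, and we make no claim about the monotonicity of Blockbuster itself. For block models we have found the worst-case order of the price, but not its constant.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Banks, J., Moore, C., Neeman, J., and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. arXiv:1607.01760.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, **24**, 265–272.

Brownlees, C., Guðmundsson, G. S., and Lugosi, G. (2016). Community detection in partial correlation network models. Working paper.

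Ehm, W. and Müller, D. W. (1983). Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **65**, 121–134.

Goel, P. K. and DeGroot, M. H. (1979). Comparison of experiments and information measures. *Annals of Statistics*, **7**, 1066–1077.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, **2**, 367–373.

Letac, G. and Massam, H. (2018). The Laplace transform $(\det s)^{-p}\exp\operatorname{tr}(s^{-1}w)$ and the existence of non-central Wishart distributions. *Journal of Multivariate Analysis*, **163**. arXiv:1108.2849.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

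Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, **58**, 4117–4134.

Schaub, M. T., Segarra, S., and Tsitsiklis, J. N. (2019). Blind identification of stochastic block models from dynamical observations. arXiv:1905.09107.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wai, H.-T., Segarra, S., Ozdaglar, A. E., Scaglione, A., and Jadbabaie, A. (2018). Blind community detection from low-rank excitations of a graph filter. arXiv:1809.01485.

Ye, M. (2020). Exact recovery and sharp thresholds of stochastic Ising block model. arXiv:2004.05944.

## A Proofs

We write $\mathsf W_p(m,S)$ for the Wishart law of the Gram matrix $X'X$ of $m$ independent $\mathcal N(0,S)$ rows. Its Laplace transform is $\mathbb Ee^{-\operatorname{tr}(HX'X)/2}=\det(I+SH)^{-m/2}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

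**Proof of Lemma 1.** Put $\epsilon=1-s$ and $S=(I+H)^{-1}$. Since $I+H/s=s^{-1}S^{-1}(I-\epsilon S)$, Theorem B.1(a) gives
$$\psi(H)=\sum_\kappa w_\kappa(\det S)^{(p-1)/2}C^*_\kappa(S),\qquad w_\kappa=s^{pN/2}\,\frac{(N/2)_\kappa\,\epsilon^{|\kappa|}\,C_\kappa(I)}{|\kappa|!}.$$
The weights are positive because $N\ge p$. Setting $H=0$ shows that they sum to one.

If $\kappa$ has at most $m$ non-zero parts, then $(m/2)_\kappa>0$. By Theorem B.1(b) and (c), there is then a law $\nu_{m,\kappa}$ with density proportional to $C_\kappa$ relative to $\mathsf W_p(m,I)$, and its Laplace transform is $(\det S)^{m/2}C^*_\kappa(S)$.

Draw $\kappa$ with probability $w_\kappa$. Draw $\Delta$ from $\nu_{p-1,\kappa}$ if $\kappa_p=0$, and from $\nu_{p+1,\kappa-(1,\dots,1)}$ otherwise. By Theorem B.1(c), $\Delta$ has Laplace transform $\psi$.

In the first case $\Delta$ is singular, so $\mathbb P(\det\Delta>0)\le\sum_{|\kappa|\ge p}w_\kappa$. This is at most the sum of the terms of order $p$ and higher in the Taylor series of $(1-\epsilon)^{-pN/2}$, which is $O(\epsilon^p)$. □

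**Proof of Lemma 2.** Let $X$ be a $T\times p$ standard Gaussian matrix independent of $\Delta$, and put $W=X'X+\Delta$. By (1), $W\sim\mathsf W_p(N,s^{-1}I)$. The kernel computes the Gram matrix $w$ of its input and draws from the conditional law of $X$ given $W=w$.

To verify it, reweight the joint law by the integrable function $e^{-\operatorname{tr}(HW)/2}$ and normalise. The conditional law of $X$ given $W$ is unchanged, while $W$ becomes $\mathsf W_p(N,(sI+H)^{-1})$. The weight is a function of $X$ times a function of $\Delta$, so the rows of $X$ become independent $\mathcal N(0,(I+H)^{-1})$. □

**Proof of Theorem 1.** Sufficiency follows from Lemma 2 and the rescaling in Section 2.2. Since observations can be discarded, it remains to rule out $N=T+n-2$.

Suppose a kernel exists. Let $\mathbb P_H$ be the joint law of its input and output when the rescaled input has concentration matrix $sI+H$. Call $H$ *valid* if the output consists of $T$ independent draws from $\mathcal N(0,(I+H)^{-1})$. Let $W$ and $V$ be the Gram matrices of the input and the output, and put $\Delta=W-V$.

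*Step 1: every singular $H\succeq0$ is valid.* Consider the $n\times(n-1)$ matrices $G$ for which $I-GG'/\phi_0$ has positive entries. They form an open set. It is non-empty, since $GG'$ may be a small multiple of $I-\mathbf 1\mathbf 1'/n$.

For such a $G$, the largest eigenvalue of $I-GG'/\phi_0$ is one. By Perron's theorem it has a positive eigenvector $v$. The graph
$$A=\operatorname{diag}(v)\,(I-GG'/\phi_0)\operatorname{diag}(v)$$
has degrees $v_i^2$ and Laplacian $GG'/\phi_0$, so $GG'$ is valid.

The probability of an output event is a real-analytic function of $G$ on the whole space, both under $\mathbb P_{GG'}$ and under the target law. The two functions agree on an open set, and hence everywhere.

*Step 2: restrictions to hyperplanes.* We have $d\mathbb P_H/d\mathbb P_0=\det(I+H/s)^{N/2}e^{-\operatorname{tr}(HW)/2}$. For valid $H$, its conditional expectation given $V$ must be $\det(I+H)^{T/2}e^{-\operatorname{tr}(HV)/2}$. Therefore
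$$\mathbb E_0\big[e^{-\operatorname{tr}(H\Delta)/2}\mid V\big]=\psi(H)\quad\text{for every singular }H\succeq0.\tag{4}$$
Let $Q$ be $n\times(n-1)$ with orthonormal columns, and take $H=Q\tilde HQ'$ with $\tilde H\succeq0$. By uniqueness of Laplace transforms, under $\mathbb P_0$ the matrix $Q'\Delta Q$ is independent of $V$ and has the law in Lemma 1 with $p=n-1$. Using a countable dense set of $Q$ shows that $\Delta\succeq0$ almost surely.

*Step 3: the low-rank part.* Let $\mathcal B=\{\operatorname{rank}\Delta\ge n-1\}$. The event $\{\det Q'\Delta Q>0\}$ is contained in $\mathcal B$, and its probability does not depend on $Q$. For an independent uniformly random $Q$, it equals $\mathcal B$ almost surely. It therefore equals $\mathcal B$ almost surely for each fixed $Q$.

We claim that the conditional law of $\Delta$ given $V$, restricted to $\mathcal B^c$, does not depend on $V$. For $n=2$ this is immediate, since $\Delta=0$ on $\mathcal B^c$.

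For $n>2$, write $\Delta=XX'$ on $\mathcal B^c$ with $X$ of size $n\times(n-2)$, and let $O$ be an independent Haar orthogonal matrix. Fix an $n\times(n-2)$ matrix $\Xi$, and choose $Q$ whose range contains its columns. The average of $e^{\mathrm i\operatorname{tr}(\Xi'XO)}$ over $O$ depends only on $\Xi'\Delta\Xi$, and hence only on $Q'\Delta Q$. So $\mathbb E_0[\mathbf 1_{\mathcal B^c}e^{\mathrm i\operatorname{tr}(\Xi'XO)}\mid V]$ is constant. Uniqueness of characteristic functions proves the claim.

*Step 4: making $\mathcal B$ rare.* Put $\Delta^\circ=\Delta\mathbf 1_{\mathcal B^c}$ and $H_t=\operatorname{diag}(t,\dots,t,0)$. By (4) and Step 3, for bounded $g$,
$$\mathbb E_0\big[g(\Delta^\circ)e^{-\operatorname{tr}(H_t\Delta)/2}\mid V\big]=g(0)\psi(H_t)+\mathbb E_0\big[\mathbf 1_{\mathcal B^c}(g(\Delta)-g(0))e^{-\operatorname{tr}(H_t\Delta)/2}\mid V\big]$$
is constant. Hence $\Delta^\circ$ and $V$ are independent under $\mathbb P_{H_t}$.

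Under this law, the leading $(n-1)\times(n-1)$ block of $(1+t)\Delta$ has Laplace transform $\psi(tI+(1+t)\tilde H)/\psi(tI)$. This is (1) with $s$ replaced by $(s+t)/(1+t)$. Lemma 1 gives
$$\mathbb P_{H_t}(\mathcal B)=O(t^{1-n})\quad\text{as }t\to\infty.\tag{5}$$

*Step 5: a determinant identity.* Work under $\mathbb P_{H_t}$. Multiply $W$, $V$ and $\Delta^\circ$ on both sides by $(sI+H_t)^{1/2}$, keeping their names. Then $W\sim\mathsf W_n(N,I)$ and $V\sim\mathsf W_n(T,\operatorname{diag}(s_i))$, where $s_i=(s+t)/(1+t)$ for $i<n$ and $s_n=s$.

Write $x^{\underline j}=x(x-1)\cdots(x-j+1)$ and $s_R=\prod_{i\in R}s_i$. The principal minors have means $\mathbb E\det W_S=N^{\underline{|S|}}$ and $\mathbb E\det V_R=T^{\underline{|R|}}s_R$. Non-principal minors of $V$ have mean zero, as is seen by changing the sign of one coordinate.

We have $0\le\det(V+\Delta^\circ)_S\le\det W_S$, with equality in the upper bound outside $\mathcal B$. Expand the first determinant in minors of $V$ and $\Delta^\circ$. Independence, Hölder's inequality and (5) give, for every $S\subseteq\{1,\dots,n\}$,
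$$\sum_{R\subseteq S}T^{\underline{|R|}}\,s_R\,\mathbb E\det\Delta^\circ_{S\setminus R}=N^{\underline{|S|}}+O(t^{3/2-n}).$$
By Vandermonde's identity, $\sum_{R\subseteq S}T^{\underline{|R|}}(-T)^{\underline{|S\setminus R|}}=0$ for non-empty $S$. The system therefore inverts to
$$\mathbb E\det\Delta^\circ_S=\sum_{R\subseteq S}(-T)^{\underline{|R|}}\,N^{\underline{|S\setminus R|}}\,s_R+O(t^{3/2-n}).$$

Take $S=\{2,\dots,n\}$. The left side vanishes because $\operatorname{rank}\Delta^\circ\le n-2$. Since $N=T+n-2$, we have $(-T)^{\underline j}N^{\underline{n-1-j}}=(-1)^jN^{\underline{n-1}}$, so the sum equals $N^{\underline{n-1}}\prod_{i\in S}(1-s_i)$. Thus
$$0=N^{\underline{n-1}}(1-s)^{n-1}(1+t)^{2-n}+O(t^{3/2-n}),$$
which is false for large $t$. □

**Proof of Proposition 1.** Let $L$ and $\tilde L$ be the two Laplacians. Let $\eta_j(\phi)$ be the ordered generalised eigenvalues associated with the Rayleigh quotient
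$$\frac{x'(\tilde L-L)x}{x'(L+I/\phi)x}.$$
By simultaneous diagonalisation, an invertible linear map turns an observation into independent coordinates. Coordinate $j$ has precision $1$ under the first graph and $1+\eta_j(\phi)$ under the second.

The quotient at $\phi_0$ equals the quotient at $\phi_1$ times a factor in $[s,1]$. By the Courant–Fischer theorem, $\eta_j(\phi_0)=s_j\eta_j(\phi_1)$ for some $s_j\in[s,1]$. Whenever $s_j<1$, multiply coordinate $j$ by $s_j^{-1/2}$ and apply Lemma 2 with $p=1$, ratio $s_j$ and $H\in\{0,\eta_j(\phi_0)\}$. □

In the remaining proofs the observations are multiplied by $\sqrt{1+\phi}$. Their concentration matrix is then
$$K=I-\theta M=(1-\theta)I+\theta L,\qquad\theta=\phi/(1+\phi).$$

**Proof of Theorem 2.** Let $T=\lfloor\gamma n\rfloor$ and $\theta_1=\phi_1/(1+\phi_1)$. Constants do not depend on $\gamma$ or $n$.

*Step 1: the model.* On $\{1,2,3\}$, the functions
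$$f_0=(1,1,1),\qquad f_1=\tfrac{\sqrt5}2(1,-1,0),\qquad f_2=(-\tfrac12,-\tfrac12,2)$$
are orthonormal under $\pi$. Put $f=(f_0,f_1,f_2)'$. For a small fixed $\epsilon\le1/10$, define
$$\Gamma_*=\epsilon\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad v=\begin{pmatrix}-\theta_1\epsilon^2/(1-2\theta_1\epsilon)\\ \epsilon\end{pmatrix},\quad \Gamma=\begin{pmatrix}1-v'(I-\Gamma_*)^{-1}v&v'\\v&\Gamma_*\end{pmatrix}.$$
The vector $w=(1,v'(I-\Gamma_*)^{-1})'$ satisfies $\Gamma w=w$. Set
$$\chi(a)=f(a)'w,\qquad B_{ab}=\tfrac12\chi(a)\chi(b)\,f(a)'\Gamma f(b).$$
Then $\chi=1+O(\epsilon)$, $B_{ab}=1/2+O(\epsilon)$ and $\sum_b\pi_bB_{ab}=\chi(a)^2/2$. Since $\Gamma_*\succeq\epsilon I$ and $\|v\|^2=O(\epsilon^2)$, both $\Gamma$ and $B$ are positive definite for small $\epsilon$.

Let $S=(I-\theta\Gamma)^{-1}$, indexed from zero, and put
$$\mu(a)=\big(S_{10}f_1(a)+S_{20}f_2(a)\big)/\sqrt{S_{00}}.$$
Solving $(S_{10},S_{20})'=\theta S_{00}(I-\theta\Gamma_*)^{-1}v$ gives
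$$S_{10}=\frac{\theta S_{00}\,\epsilon^2(\theta-\theta_1)}{(1-2\theta_1\epsilon)\det(I-\theta\Gamma_*)}.$$
Hence $\mu(1)=\mu(2)$ at $\phi_1$, while $\mu(1)\ne\mu(2)$ at $\phi_0$.

*Step 2: regular graphs.* Let $F=(u,F_1,F_2)$ have rows $f(z_i)'/\sqrt n$, so that $u=\mathbf 1/\sqrt n$. Put $F_*=(F_1,F_2)$ and $P=I-uu'$. Let $E$ have zero diagonal and off-diagonal entries
$$E_{ij}=\frac{2(A_{ij}-B_{z_iz_j})}{n\chi(z_i)\chi(z_j)}.$$
Then $\|E\|_F=O(1)$ and $\mathbb E\operatorname{tr}E^4=O(1/n)$.

Call $\omega=(z,A)$ *regular* if $\|E\|$, $\|F'F-I\|$ and $\max_i|2d_i/(n\chi(z_i)^2)-1|$ are all at most $n^{-1/8}$. By Markov's and Hoeffding's inequalities, this has probability tending to one. Uniformly over regular $\omega$, with errors in Frobenius norm,
$$M=F\Gamma F'+E+o(1),\qquad PMP=F_*\Gamma_*F_*'+E+o(1).$$

Put $U=(I-\theta PMP)^{-1}-I$ and $\Lambda=(I-\theta\Gamma_*)^{-1}-I$. Since $\|EF\|_F$ and $\|E^2\|_F$ are $o(1)$, multiplying out gives
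$$K^{-1}F=FS+o(1),\qquad U=F_*\Lambda F_*'+\theta E+o(1),\qquad\|U\|\le\tfrac12.\tag{6}$$

*Step 3: rewriting the data.* Let $\mathbf Y$ be the $T\times n$ data matrix and put $\xi=\mathbf Yu$. The entries of $\xi$ are independent with variance $u'K^{-1}u=S_{00}+o(1)$.

Add an independent $\mathcal N(0,uu')$ vector to each row of $\mathbf YP$. Then multiply on the left by an orthogonal matrix, chosen from $\xi$, with first row $\xi'/\|\xi\|$. Call the resulting rows $x,y_2,\dots,y_T$. The data can be recovered from $X=(\xi,x,y_2,\dots,y_T)$.

Given $\omega$ and $\xi$, these rows are independent and Gaussian with covariance $(PKP+uu')^{-1}=I+U$. The $y_t$ are centred, and $x$ has mean $\|\xi\|PK^{-1}u/(u'K^{-1}u)$. By (6), for regular $\omega$,
$$\mathbb E\Big[\big\|\mathbb E[x\mid\omega,\xi]-\sqrt\gamma\,(\mu(z_i))_i\big\|^2\,\Big|\,\omega\Big]=o(n).\tag{7}$$

*Step 4: the lower bound at $\phi_0$.* By (7) and $\|U\|_F=O(1)$, the observable vector $Px$ is within $o_P(\sqrt n)$ of $(\sqrt\gamma\mu(z_i)+\zeta_i)_i$, where $\zeta$ is standard Gaussian and independent of $z$. Their signs therefore differ in $o_P(n)$ coordinates. Splitting the vertices by the sign of $Px$ gives a hit ratio of at least
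$$\tfrac25\Big(1+\big|\Phi(\sqrt\gamma\mu(1))-\Phi(\sqrt\gamma\mu(2))\big|\Big)-o_P(1),$$
where $\Phi$ is the standard normal distribution function. This proves the first bound.

*Step 5: posterior overlap at $\phi_1$.* Let $\tilde\omega$ be a draw from the posterior given $X$, and put $J=F_*'\tilde F_*$. Let $g_a$ be the density of $\mathcal N(\sqrt\gamma\mu(a),1)$, and put $\bar g=\sum_a\pi_ag_a$. Define a law on pairs of labels by
$$\pi^*(a,b)=\pi_a\pi_b\int g_ag_b/\bar g.$$
Let $\mathbb E^*$ denote expectation when the pairs $(z_i,\tilde z_i)$ are independent with this law, and put $J^*=\mathbb E^*J$. Because $g_1=g_2$, the only entry of $J^*$ that can be non-zero is
$$J^*_{22}=\frac4{25}\int\frac{(g_3-g_1)^2}{\bar g}\le\frac15\big(e^{\gamma(\mu(3)-\mu(1))^2}-1\big)=O(\gamma).$$
We claim that, for a large constant $c_2$ and small $\gamma$,
$$\mathbb P\big(\|J-J^*\|_F^2\ge c_2\gamma^3\big)\to0.\tag{8}$$

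We apply Lemma B.1 with two densities for $X$, under each of which $\xi,x,y_2,\dots,y_T$ are independent and $\xi\sim\mathcal N(0,S_{00}I)$.

- Under $q_\omega$, $x$ has density $\prod_ig_{z_i}(x_i)$ and $y_t\sim\mathcal N(0,I+U)$.
- Under $r$, $x$ has density $\prod_i\bar g(x_i)$ and $y_t\sim\mathcal N(0,I)$.

Let $p_\omega$ be the true density. Step 3 gives $\mathrm{KL}(p_\omega\|q_\omega)=o(n)$ for regular $\omega$. The positive part of $\log(p_\omega/q_\omega)$ has mean at most $\mathrm{KL}+1$, so it is $o_P(n)$.

For two regular configurations, $\|U\|,\|\tilde U\|\le1/2$, and Gaussian integration gives
$$\int\frac{q_\omega q_{\tilde\omega}}r=\det(I-U\tilde U)^{-(T-1)/2}\prod_i\frac{\pi^*(z_i,\tilde z_i)}{\pi_{z_i}\pi_{\tilde z_i}}.$$
By (6),
$$\|U\tilde U\|_F=\|\Lambda J\Lambda\|_F+o(1),\qquad\operatorname{tr}(U\tilde U)=\operatorname{tr}(\Lambda J\Lambda J')+\theta^2\operatorname{tr}(E\tilde E)+o(1).$$
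Since $\|U\tilde U\|\le1/4$ and $\|\Lambda\|\le1/2$, the logarithmic series yields
$$-\log\det(I-U\tilde U)\le\operatorname{tr}(U\tilde U)+\|U\tilde U\|_F^2\le\|J\|_F^2+|\operatorname{tr}(E\tilde E)|+o(1).$$

Now let $\omega$ and $\tilde\omega$ be independent draws from the prior. Given $z$ and $\tilde\omega$, $\operatorname{tr}(E\tilde E)$ is a sum of fewer than $n^2$ independent centred terms of size $O(n^{-2})$. By Hoeffding's lemma, $e^{T|\operatorname{tr}(E\tilde E)|}$ has bounded conditional mean. Let $\mathcal A$ be the set of regular pairs satisfying the inequality in (8). Then
$$\mathbb E_\otimes\Big[\mathbf 1_{\mathcal A}\int\frac{q_\omega q_{\tilde\omega}}r\Big]\le e^{o(n)}\,\mathbb E^*\Big[e^{\gamma n\|J\|_F^2}\,\mathbf 1\{\|J-J^*\|_F^2\ge c_2\gamma^3\}\Big].\tag{9}$$

Hoeffding's inequality gives $\mathbb E^*e^{c_1n\|J-J^*\|_F^2}\le2$ for an absolute $c_1>0$. If $\gamma\le c_1/4$ and $c_2$ is large, then on the event in (9),
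$$\gamma\|J\|_F^2\le2\gamma\|J-J^*\|_F^2+O(\gamma^3)\le c_1\|J-J^*\|_F^2-\gamma^3.$$
So (9) is at most $e^{-\gamma^3n+o(n)}$. Lemma B.1 with $\ell=\gamma^3n/4$ proves (8).

*Step 6: the upper bound at $\phi_1$.* As $J$ is bounded, (8) gives $\mathbb EJ_{11}^2\le C\gamma^3+o(1)$ and $\mathbb EJ_{22}^2\le C\gamma^2+o(1)$. Any vector $\hat v$ computed from $X$ with $\|\hat v\|\le1$ satisfies
$$\mathbb E(\hat v'F_j)^2\le\mathbb E\big\|\mathbb E[F_jF_j'\mid X]\big\|_F\le(\mathbb EJ_{jj}^2)^{1/2}.\tag{10}$$

Given an estimate $\hat z$, let $t$ be the fraction of vertices that it labels 3. Define
$$\hat v_1=\frac{\mathbf 1_{\hat z=1}-\mathbf 1_{\hat z=2}}{\sqrt n},\qquad\hat v_2=\frac{\mathbf 1_{\hat z=3}}{\sqrt{tn}},$$
with $\hat v_2=0$ if $t=0$. The indicators of labels 1 and 2 are $2/5\pm f_1/\sqrt5-f_2/5$, and that of label 3 is $1/5+2f_2/5$. The fraction of vertices with $\hat z_i=z_i$ is therefore
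$$\frac25-\frac t5+\frac{\hat v_1'F_1}{\sqrt5}+\frac35\sqrt t\,\hat v_2'F_2-\frac{u'F_2}5\le\frac25+|\hat v_1'F_1|+(\hat v_2'F_2)^2+|u'F_2|.$$
By (10) and $\mathbb E(u'F_2)^2=1/n$, the last three terms have total expectation at most $C\gamma^{3/4}+o(1)$. Summing these errors over the six permutations of the labels completes the proof. □

**Proof of Lemma 3.** Let $\Omega$ be the event on which all of the following hold, with a deterministic $o(1)$ that tends to zero slowly enough:

- Both communities have size within $n/d$ of $n/2$.
- All degrees and all within-community degrees are $(1+o(1))d$.
- The number of bridges lies in $[h/2,2h]$.
- Each community's induced normalised Laplacian has second smallest eigenvalue at least $1-o(1)$.

Chernoff bounds, (2) and Theorem B.2 give $\mathbb P(\Omega)\to1$.

Decompose an arbitrary $y\in\mathbb R^n$ as in (3) and put $x_i=y_i/\sqrt{d_i}$. Then $y'Ly$ is the sum of $(x_i-x_j)^2$ over the edges. Keeping only the edges within communities,
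$$y'Ly\ge(1-o(1))\sum_{a=\pm1}\min_b\sum_{i:z_i=a}d_i(x_i-b)^2=(1-o(1))\|e\|^2.$$
Hence $K\succeq(1-o(1))(I-\Pi)$, which proves the bound on $\operatorname{Cov}(e)$.

On a bridge $\{i,j\}$ we have $|\delta|\le|x_i-x_j|+|e_i|/\sqrt{d_i}+|e_j|/\sqrt{d_j}$. Squaring and summing over the bridges gives
$$h\delta^2/2\le3y'Ly+3\|e\|^2\le7y'Ly.$$
Since $K\succeq L/2$ and $K\succeq(1-\theta)I$, it follows that
$$y'Ky\ge c\big((m_+^2+m_-^2)/\alpha^2+h\delta^2\big).$$
Direct evaluation at $e=0$ gives the reverse inequality there, with a different constant. The precision form of $(m_+,m_-)$ is $\min_ey'Ky$. It is therefore comparable to $m_+^2/\alpha^2+\delta^2/\tau^2$. □

**Proof of Lemma 4.** Condition on $z$ and treat the communities independently. In a community of size $n_a$, draw a sequence of independent uniform vertices. Put $\lambda=-\log(1-2d/n)$, and let $N_1$ and $N_2$ be independent Poisson variables with means $\lambda n_a^2/2$ and $dn_a$.

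Pair the first $2N_1$ terms to form a multigraph, then erase loops and repeated edges. This produces the required graph within the community. Let $\tilde d_i$ count the occurrences of $i$ among the first $N_2$ terms. These counts are independent Poisson$(d)$ for every $z$.

Suppose that $|n_a-n/2|\le n/d$. Then $\lambda n_a=d+O(1)$, so $\mathbb E(2N_1-N_2)^2=O(n^2)$. The difference $d_i-\tilde d_i$ has three sources:

- the unequal sequence lengths, which contribute a Binomial$(|2N_1-N_2|,1/n_a)$ variable;
- the erasures, a sum of independent terms whose first and second moments total $O(n\lambda^2+\lambda)$;
- the bridges at $i$, a binomial variable with mean $O(h/n)$.

By (2), each has second moment $O(1)$. □

**Proof of Theorem 3.** We condition on $\Omega$ throughout. The four ranges are
$$\alpha^2\ll1/d,\qquad 1/d\ll\alpha^2\ll d/h,\qquad d/h\ll\alpha^2\ll d,\qquad\alpha^2\gg d.$$

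*Ranges (i) and (iii).* Let $\zeta$ be an independent standard Gaussian vector. Define $\bar m$ by $\Pi(Y+\zeta)=(\sqrt{d_i}\,\bar m_{z_i})_i$, and put $\bar\delta=\bar m_--\bar m_+$. The added noise has variance $O(1/(nd))=O(\tau^2)$, so the covariance bounds of Lemma 3 also hold for $(\bar m_+/\alpha,\bar\delta/\tau)$. Given $(z,A,\tilde d,\bar m)$, the vector $Y$ is Gaussian with concentration matrix $K+\Pi$.

Define a second law $\mathbb Q$ as follows. Give $(z,A,\tilde d)$ its unconditioned law from Lemma 4. Let $(\bar m_+/\alpha,\bar\delta/\tau)$ be an independent standard Gaussian vector. Then draw $Y\sim\mathcal N(\nu,I)$, where $\nu_i=\tilde d_i^{1/2}\bar m_{z_i}$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O(1)+\tfrac12\,\mathbb E\big[\|Y-\nu\|^2-n+\log\det(K+\Pi)\big].$$
The graph has no loops, so $\log\det(K+\Pi)\le\operatorname{tr}(K+\Pi)-n=2$. Moreover,
$$Y-\nu=e-\Pi\zeta+\big((d_i^{1/2}-\tilde d_i^{1/2})\bar m_{z_i}\big)_i.$$
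By Lemmas 3 and 4, these three terms have mean squared norms at most $(1+o(1))n$, $2$ and $O(n\alpha^2/d)=o(n)$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=o(n).\tag{11}$$

Under $\mathbb Q$ and given $\bar m$, the pairs $(z_i,Y_i)$ are independent and identically distributed. Let $\mathrm{tv}(\bar m)$ be the total variation distance between the two laws of $Y_1$ given $z_1=\pm1$. We show that $\mathrm{tv}(\bar m)\to0$ in $\mathbb P$-probability.

In range (i), $\mathrm{tv}(\bar m)\le\sqrt d\,|\bar\delta|=o_P(1)$.

In range (iii), we have $\varrho=\bar m_-/\bar m_+=1+o_P(d^{-1/2})$ and $\bar m_+=o_P(\sqrt d)$. Fix deterministic sequences with these orders, and let $j$ be the integer nearest to $d(\varrho^2-1)$. By unimodality of the Poisson law, $\tilde d_1+j$ and $\tilde d_1$ are within $O(|j|/\sqrt d)=o(1)$ in total variation. Also,
$$\varrho^2\tilde d_1-(\tilde d_1+j)=(\varrho^2-1)(\tilde d_1-d)+O(1)=O_P(1).$$
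It follows that
$$\tilde d_1^{1/2}\bar m_--(\tilde d_1+j)_+^{1/2}\,\bar m_+=O_P(|\bar m_+|/\sqrt d)=o_P(1).$$
After unit Gaussian noise is added, these two variables are within $o(1)$ in total variation. So $\mathrm{tv}(\bar m)\to0$ here too.

Fix $\epsilon>0$ and an estimate $\hat z$. Its hit ratio is $1/2+|\hat z'z|/(2n)$. Let $\mathcal A$ be the event that $\mathrm{tv}(\bar m)\le\epsilon$ and $|\hat z'z|>3\epsilon n$. Put $b_i=\mathbb E_{\mathbb Q}[z_i\mid Y_i,\bar m]$. Then $\mathbb E_{\mathbb Q}[|b_i|\mid\bar m]=\mathrm{tv}(\bar m)$ and
$$|\hat z'z|\le\sum_i|b_i|+\Big|\sum_i\hat z_i(z_i-b_i)\Big|.$$
Apply Hoeffding's inequality to the first sum given $\bar m$, and to the second given $(\bar m,Y,\hat z)$. This gives $\mathbb Q(\mathcal A)\le3e^{-\epsilon^2n/2}$. By (11) and the data-processing inequality,
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\to0.$$
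The hit ratio of every procedure therefore tends to $1/2$.

*Range (ii).* Binomial variance bounds give $\sum_i(d_i-d)^2=O_P(nd)$ and $\sum_id_i=nd+O_P(\sqrt{nd})$. By Lemma 3,
$$\sum_i\big(Y_i-\sqrt d\,m_{z_i}\big)^2=O_P\big(n(1+\alpha^2)\big).$$
The squared distance $d\delta^2$ between the centres has exact order, in probability,
$$d\tau^2\asymp\min(d\alpha^2,d/h)\gg1+\alpha^2.$$
By Lemma B.2, two-means clustering of the $Y_i$ is consistent.

*Range (iv).* Here $\tau\sim h^{-1/2}$ and $\eta=\sqrt d/\alpha\to0$. Put
$$\hat m^2=\frac{\|Y\|^2}{nd},\qquad X_i=\frac{Y_i^2}{\hat m^2},\qquad\beta_\pm=\frac{m_\pm^2}{\hat m^2}-1.$$
Lemma 3 shows that $|m_+|$ has exact order $\alpha$ in probability, that $\delta=O_P(1)$ and that $\max_i|e_i|=O_P(\sqrt{\log n})$. Since $\|Y\|^2=\sum_id_im_{z_i}^2+\|e\|^2$, we obtain $\beta_\pm=O_P(1/\alpha+1/\sqrt{nd})$. Squaring (3) gives, uniformly in $i$,
$$X_i=d_i+d\beta_{z_i}+(d_i-d)\beta_{z_i}+O_P(\eta)\,|e_i|.\tag{12}$$
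By passing to subsequences, it suffices to treat two cases.

Suppose first that $\alpha^2>nd$. Then (12) gives $\max_i|X_i-d_i|=o_P(1)$, so rounding recovers all the degrees. We have $\sum_i(Y_i/\sqrt{d_i}-m_{z_i})^2=O_P(n/d)$, while $\delta^2$ has exact order $1/h\gg1/d$. Lemma B.2 applies to the points $Y_i/\sqrt{d_i}$.

Suppose next that $\alpha^2\le nd$. Then $\beta_\pm=O_P(1/\alpha)$. Because the degrees are integers, (12) gives
$$\sum_i\big|e^{2\pi\mathrm iX_i}-e^{2\pi\mathrm i\,d\beta_{z_i}}\big|^2=O_P(n\eta^2).\tag{13}$$
Furthermore,
$$d(\beta_--\beta_+)=\frac{2d\delta}{m_+}\Big(1+\frac\delta{2m_+}\Big)(1+\beta_+)=\frac{2d\delta}{m_+}+O_P(\eta^2).$$
Given $(z,A,m_+)$, the variable $2d\delta/m_+$ is Gaussian with standard deviation $\varsigma\asymp d\tau/|m_+|$. Since $\sqrt d\,\tau\to\infty$, we have $\varsigma/\eta\to\infty$ in probability.

By unimodality, this Gaussian lies within $R\eta$ of an integer with probability at most $2R\eta(1+1/\varsigma)$, which tends to zero for each fixed $R$. The distance between the two centres in (13), divided by $\eta$, therefore tends to infinity in probability. Lemma B.2 applies to the points $e^{2\pi\mathrm iX_i}$. □

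## B Technical Tools

For an integer partition $\kappa_1\ge\dots\ge\kappa_p\ge0$, let $C_\kappa$ be the zonal polynomial on symmetric $p\times p$ matrices. It is homogeneous of degree $|\kappa|=\sum_i\kappa_i$, and $C_\kappa(I)>0$. Put
$$C^*_\kappa=\frac{C_\kappa}{C_\kappa(I)},\qquad(a)_\kappa=\prod_{i=1}^p\prod_{j=0}^{\kappa_i-1}\Big(a-\frac{i-1}2+j\Big).$$

**Theorem B.1** (Muirhead, 1982, Sections 7.2–7.3; Letac and Massam, 2018, Section 4).

*(a) If $\|X\|<1$, then $\det(I-X)^{-a}=\sum_\kappa(a)_\kappa C_\kappa(X)/|\kappa|!$.*

*(b) If $W\sim\mathsf W_p(m,S)$, then $\mathbb EC_\kappa(W)=2^{|\kappa|}(m/2)_\kappa C_\kappa(S)$.*

*(c) If $X\succeq0$, then $C^*_\kappa(X)\ge0$. If $\kappa_p\ge1$, then $C^*_\kappa(X)=\det(X)\,C^*_{\kappa-(1,\dots,1)}(X)$.*

Part (b) is usually stated for $m\ge p$. It holds for all integers $m\ge0$ because both sides are polynomials in $m$.

**Theorem B.2** (a consequence of Theorem 3.1 of Oliveira, 2009). *Consider an Erdős–Rényi graph on $m$ vertices with edge probability $\rho\gg(\log m)/m$. The second smallest eigenvalue of its normalised Laplacian tends to one in probability.*

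The next lemma is a form of the second moment method for posterior overlaps; compare Banks, Moore, Neeman, and Netrapalli (2016).

**Lemma B.1.** *Let $X$ have density $p_\omega$ given $\omega$, and let $\tilde\omega$ be a conditionally independent draw from the posterior given $X$. For positive densities $q_\omega$ and $r$, any $\ell>0$ and any set $\mathcal A$ of pairs,*
$$\mathbb P\big((\omega,\tilde\omega)\in\mathcal A\big)\le2\,\mathbb P\big(p_\omega(X)>e^\ell q_\omega(X)\big)+e^{-\ell}+e^{3\ell}\,\mathbb E_\otimes\Big[\mathbf 1_{\mathcal A}\int\frac{q_\omega q_{\tilde\omega}}r\Big],$$
*where $\mathbb E_\otimes$ averages over two independent draws from the prior.*

*Proof.* Let $\bar p$ be the marginal density of $X$. The left side equals $\mathbb E_\otimes[\mathbf 1_{\mathcal A}\int p_\omega p_{\tilde\omega}/\bar p]$. Remove the events $p_\omega>e^\ell q_\omega$, $p_{\tilde\omega}>e^\ell q_{\tilde\omega}$ and $\bar p<e^{-\ell}r$. The first two have equal probability, and the third has probability at most $e^{-\ell}$. On what remains, the integrand is at most $e^{3\ell}q_\omega q_{\tilde\omega}/r$. □

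The last lemma is the standard $k$-means bound, also used by Brownlees et al. (2016).

**Lemma B.2.** *Suppose that both communities have size $(1/2+o(1))n$, and that points $x_i$ in a Euclidean space satisfy $\sum_i\|x_i-c_{z_i}\|^2=o(n)\|c_+-c_-\|^2$ with $c_+\ne c_-$. Then two-means clustering has hit ratio $1-o(1)$.*

*Proof.* By optimality and the triangle inequality, the fitted centres satisfy $\sum_i\|\hat c_{\hat z_i}-c_{z_i}\|^2\le4\sum_i\|x_i-c_{z_i}\|^2$. So all but $o(n)$ vertices have their fitted centre within $\|c_+-c_-\|/3$ of their true centre. Both communities contain such vertices, and hence all such vertices are classified correctly. □
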